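\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\Ab}{\bm{A}}
\newcommand{\Bb}{\bm{B}}
\newcommand{\ub}{\bm{u}}
\newcommand{\gb}{\bm{g}}
\newcommand{\I}{\bm{I}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Analysis of Stochastic Diagonal Estimation\\
with Quadratic Form Oracles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the estimation of the diagonal of a matrix $\Ab$ from values of
$\ub^\top\Ab\ub$ at Gaussian vectors $\ub$. Ye and Chang obtained a sample
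complexity for this task through a long calculation of mixed moments. We prove
their theorem, with the same constants and for every real square matrix, from one
identity that writes the estimation error as a sum of orthogonal terms. The
identity gives the mean and the exact variance together, using only the moments of
a single Gaussian variable. Their norm-wise and high probability results follow in
a few lines, the former with a smaller constant.
\end{abstract}

\section{Introduction}

The diagonal of a large matrix is often needed when its entries are not stored.
Most randomized methods for this task use matrix-vector products
\citep{bekas,baston,dharangutte}. In zeroth-order optimization such products are
unavailable, but a second difference of function values still approximates the
quadratic form of the Hessian. With this application in mind, \citet{ye} estimate
the diagonal of $\Ab\in\RR^{d\times d}$ by the vector $\gb$ with entries
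\begin{equation}\label{eq:g}
\gb_p=\frac{1}{2N}\sum_{k=1}^{N}\big[\ub^{(k)}\big]^\top\Ab\ub^{(k)}
\cdot\Big(\big[\ub_p^{(k)}\big]^2-1\Big),\qquad p=1,\dots,d,
\end{equation}
where $\ub^{(1)},\dots,\ub^{(N)}\sim\cN(\bm{0},\I_d)$ are independent.

Their main theorem says how many queries make $\gb_p$ accurate. It follows from
Chebyshev's inequality once the mean and variance of one summand are known, so the
difficulty lies in finding that variance. The square of a summand is a polynomial
of degree eight in $d$ variables. In this paper we avoid expanding it. We write the
summand itself in an orthogonal system, and then read off the variance from the
coefficients.

\subsection{Literature Review}

The closest work is \citet{ye}, which contains the only earlier proof of the theorem
that we know. It first establishes unbiasedness. It then reduces the variance to the
three moments $\EE[(\ub^\top\Ab\ub\cdot\ub_p^n)^2]$, $n=0,1,2$, and evaluates them in
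an appendix of nine lemmas by listing the ways in which summation indices can
coincide. These moments could also be taken from general formulas for products of up
to four Gaussian quadratic forms \citep{magnus}, but that would move the calculation
into the cited result.

A related line of work estimates Hessians from function values by Stein's identity
\citep{zhu,qiu,ji}. For a quadratic objective, Eq.~\eqref{eq:g} is the diagonal of
the three-point Stein estimator, so its unbiasedness is also known from that
literature.

Our tools are classical. Splitting a quadratic form into uncorrelated terms is the
usual way to find the variance of the trace estimator of \citet{hutchinson}, and
\citet[Lemma~4]{dharangutte} use similar cancellations for diagonal estimation with
matrix-vector products. Computing a variance from products of one-dimensional
orthogonal polynomials is the idea behind Hermite expansions; see \citet{janson}.
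Taking a median of averages is also standard \citep{jerrum}. What we add is the
particular expansion in Eq.~\eqref{eq:key} and the short proof that it gives.

\subsection{Contributions}

\begin{enumerate}
\item We give a self-contained proof of the element-wise bound of \citet{ye}
(Theorem~\ref{thm:main}). One identity replaces their Lemmas~1--4 and the nine
lemmas of their Appendix~C. We need no formula for the moments of a quadratic form,
no enumeration of pairings and no integration by parts.
\item We deduce their other two theorems. In the norm-wise bound
(Theorem~\ref{thm:norm}), the coefficient of the squared trace drops from $4d+16$ to
$2d+16$, which corrects a harmless arithmetic slip.
\end{enumerate}

\subsection{Notation and Preliminaries}

\paragraph{Notation}
We write $\Ab_{i,j}$, $\Ab_{i,:}$ and $\Ab_{:,j}$ for the entries, rows and columns
of $\Ab$, and $\diag(\Ab)$ for the vector of its diagonal entries. The norm
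$\norm{\cdot}$ is Euclidean for vectors and Frobenius for matrices. Sample sizes are
positive integers. Random variables $X$ and $Y$ are \emph{orthogonal} if $\EE[XY]=0$.

\paragraph{Gaussian Moments}
A variable $x\sim\cN(0,1)$ has vanishing odd moments, and its moments of orders
$2,4,6,8$ are $1,3,15,105$. Hence $h=x^2-1$ satisfies
\begin{equation}\label{eq:mom}
\EE[h]=0,\quad \EE[h^2]=2,\quad \EE[h^3]=15-9+3-1=8,\quad
\EE[h^4]=105-60+18-4+1=60.
\end{equation}

\section{Diagonal Estimation with Quadratic Form Oracles}

\subsection{Algorithm Description}

The algorithm of \citet{ye} draws $N$ independent standard Gaussian vectors, queries
the quadratic form once at each, and returns the vector $\gb$ of Eq.~\eqref{eq:g}.
Throughout, $\Ab\in\RR^{d\times d}$ is arbitrary. In particular, it need not be
symmetric. For $1\le p\le d$, define
\begin{equation}\label{eq:V}
V_p=2\Big(\tr(\Ab)+4\Ab_{p,p}\Big)^2+\norm{\Ab+\Ab^\top}^2
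+8\norm{\Ab_{p,:}^\top+\Ab_{:,p}}^2-12\Ab_{p,p}^2 .
\end{equation}

\subsection{Sample Complexity}

The main result controls a single entry.

\begin{theorem}[{\citealp[Theorem~1]{ye}}]\label{thm:main}
Let $1\le p\le d$, $\varepsilon>0$ and $0<\delta<1$. If
\[
N\ge\frac{V_p}{4\delta\varepsilon^2},
\]
then $|\gb_p-\Ab_{p,p}|\le\varepsilon$ with probability at least $1-\delta$.
\end{theorem}

The second result controls the whole diagonal.

\begin{theorem}\label{thm:norm}
Let $\diag(\Ab)\ne\bm{0}$, $\varepsilon>0$ and $0<\delta<1$. If
\begin{equation}\label{eq:Nnorm}
N\ge\frac{(2d+16)\big(\tr(\Ab)\big)^2+(d+8)\norm{\Ab+\Ab^\top}^2
+20\norm{\diag(\Ab)}^2}{4\varepsilon\delta\norm{\diag(\Ab)}^2},
\end{equation}
then $\norm{\gb-\diag(\Ab)}^2\le\varepsilon\norm{\diag(\Ab)}^2$ with probability at
least $1-\delta$.
\end{theorem}

This implies Theorem~2 of \citet{ye}, which has $4d+16$ in place of $2d+16$.

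\subsection{High Probability Version}

The factor $1/\delta$ becomes logarithmic if we repeat the algorithm. Let
$\widetilde{\gb}_p$ be a median of the values of $\gb_p$ from $T$ independent runs,
each with $N'$ samples.

\begin{theorem}[{\citealp[Theorem~3]{ye}}]\label{thm:median}
Let $1\le p\le d$, $\varepsilon>0$ and $0<\delta<1$. If $N'\ge V_p/\varepsilon^2$ and
$T\ge8\log(1/\delta)$, then $|\widetilde{\gb}_p-\Ab_{p,p}|\le\varepsilon$ with
probability at least $1-\delta$.
\end{theorem}

\section{Sample Complexity Analysis}

We first find the mean and variance of one sample, and then derive the three
theorems.

\subsection{Variance of Estimation}

\begin{lemma}\label{lem:var}
For $\ub\sim\cN(\bm{0},\I_d)$ and $1\le p\le d$, the variable
$X=\ub^\top\Ab\ub\cdot(\ub_p^2-1)$ has mean $2\Ab_{p,p}$ and variance $V_p$.
\end{lemma}

\begin{proof}
Put $a=\Ab_{p,p}$, $\Bb=\Ab+\Ab^\top$, $h_i=\ub_i^2-1$ and $w=h_p^2-4h_p-2$. Multiply
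\[
\ub^\top\Ab\ub=\tr(\Ab)+\sum_{i}\Ab_{i,i}h_i+\sum_{i<j}\Bb_{i,j}\ub_i\ub_j
\]
by $h_p$ and substitute $h_p^2=w+4h_p+2$. This gives
\begin{equation}\label{eq:key}
X-2a=\big(\tr(\Ab)+4a\big)\,h_p+a\,w+\sum_{i\ne p}\Ab_{i,i}\,h_ph_i
+\sum_{i<j}\Bb_{i,j}\,h_p\ub_i\ub_j .
\end{equation}

By Eq.~\eqref{eq:mom}, we have $\EE[w]=2-2=0$ and $\EE[wh_p]=8-8=0$, and so
$\EE[w^2]=\EE[wh_p^2]=60-32-4=24$. Also $\EE[(\ub_ph_p)^2]=\EE[h_p^3+h_p^2]=10$. Since
odd polynomials are orthogonal to even ones, each of the following lists is pairwise
orthogonal:
\[
\begin{array}{l|l|l}
\text{coordinate}&\text{list}&\text{second moments}\\ \hline
i\ne p&1,\ \ub_i,\ h_i&1,\ 1,\ 2\\
p&1,\ h_p,\ \ub_ph_p,\ w&1,\ 2,\ 10,\ 24
\end{array}
\]
Consider products with one factor from the list of each coordinate. Expectations
factor over the independent coordinates, so distinct products are orthogonal and
second moments multiply. The variables $h_p$, $w$, $h_ph_i$ and $h_p\ub_i\ub_j$ in
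Eq.~\eqref{eq:key}, together with the constant $1$, are distinct products of this
kind. Therefore $\EE[X-2a]=0$ and
\begin{equation}\label{eq:sos}
\EE\big[(X-2a)^2\big]=2\big(\tr(\Ab)+4a\big)^2+24a^2
+\underbrace{4\sum_{i\ne p}\Ab_{i,i}^2+2\sum_{i<j}\Bb_{i,j}^2}_{\norm{\Bb}^2-4a^2}
+\underbrace{8\sum_{i\ne p}\Bb_{i,p}^2}_{8\norm{\Bb_{:,p}}^2-32a^2}.
\end{equation}
The last sum appears because $h_p\ub_i\ub_j$ has second moment $10$ rather than $2$
when $p\in\{i,j\}$. The values under the braces use $\Bb=\Bb^\top$ and
$\Bb_{i,i}=2\Ab_{i,i}$. As $24-4-32=-12$, the total is $V_p$.
\end{proof}

The choice of $w$ is forced: it is what remains of $h_p^2$ after removing the
projections on $1$ and $h_p$, namely the Hermite polynomial $\ub_p^4-6\ub_p^2+3$. The
projection on $1$ produces the mean $2\Ab_{p,p}$. The projection on $h_p$ produces
the shift $4\Ab_{p,p}$ of the trace in Eq.~\eqref{eq:V}.

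\subsection{Proofs of the Sample Complexities}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The entry $\gb_p$ is the average of $N$ independent copies of $X/2$. By
Lemma~\ref{lem:var}, it has mean $\Ab_{p,p}$ and variance $V_p/(4N)$. Chebyshev's
inequality gives
\[
\PP\big\{|\gb_p-\Ab_{p,p}|>\varepsilon\big\}\le\frac{V_p}{4N\varepsilon^2}\le\delta.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:norm}]
Adding the variances of the entries gives
$\EE\norm{\gb-\diag(\Ab)}^2=\sum_pV_p/(4N)$. The first term of Eq.~\eqref{eq:V} sums
over $p$ to $(2d+16)(\tr(\Ab))^2+32\norm{\diag(\Ab)}^2$, and the third sums to
$8\norm{\Ab+\Ab^\top}^2$. Thus $\sum_pV_p$ is the numerator in Eq.~\eqref{eq:Nnorm},
and Markov's inequality gives
\[
\PP\Big\{\norm{\gb-\diag(\Ab)}^2>\varepsilon\norm{\diag(\Ab)}^2\Big\}
\le\frac{\sum_pV_p}{4N\varepsilon\norm{\diag(\Ab)}^2}\le\delta.\qedhere
\]
\end{proof}

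As a check on the constant, take $d=1$ and $\Ab=1$. Then $X=\ub_1^4-\ub_1^2$ has
variance $105-30+3-4=74$, and the numerator in Eq.~\eqref{eq:Nnorm} is
$18+36+20=74$. The coefficient $4d+16$ in Eq.~(3.6) of \citet{ye} would give $76$.

\begin{proof}[Proof of Theorem~\ref{thm:median}]
Let $S$ count the runs in which $|\gb_p-\Ab_{p,p}|>\varepsilon$. By
Theorem~\ref{thm:main}, each run is counted with probability at most $1/4$, so
independence gives $\EE[3^S]\le(3/2)^T$. A median can lie outside
$[\Ab_{p,p}-\varepsilon,\Ab_{p,p}+\varepsilon]$ only if $S\ge T/2$. By Markov's
inequality,
\[
\PP\{S\ge T/2\}\le3^{-T/2}(3/2)^T=(3/4)^{T/2}\le e^{-T/8}\le\delta.\qedhere
\]
\end{proof}

\section{Conclusion}

After one substitution, the error of the estimator of \citet{ye} is a sum of
orthogonal terms with mean zero. Unbiasedness and the exact variance follow together,
and their three sample complexity theorems then need only the inequalities of Markov
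and Chebyshev.

\end{document}
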